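# The price of bounded influence in robust jackknife model averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust jackknife model averaging (RJMA) combines bounded-influence estimators through asymptotically optimal weights. We ask whether any choice of weights can be optimal while the influence of one observation stays bounded uniformly over the data generating process. For general non-nested candidates the answer is no, and we determine the trade-off up to constants. Consider Huber's loss under a curvature condition, bounded clean covariates and parameters, and $M\ge3$ candidates of bounded dimension with $\log M\le n^{1/4}$. Suppose that one arbitrary observation may move the fit by at most $\gamma/n$ in root mean square, where $\gamma$ exceeds a constant. Then the minimax excess population risk has order
$$\min\{1,\ \gamma^{-2}\log M+(\log M/n)^{1/2}\}.$$
An entropy penalty on the RJMA criterion attains this rate. The lower bound covers every weight choice, and for $M=3$ it holds on a well-conditioned design without leverage points. On that design, one observation can move RJMA by order $n^{-1/2}$. The worst-case variance of RJMA is at least of order $n^{-1/2}$, although each candidate has variance $O(1/n)$.

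*Key words and phrases:* Cross-validation, entropy penalty, gross-error sensitivity, minimax rate, model averaging.

## 1. Introduction

Model averaging is often preferred to model selection because it avoids an abrupt choice between competing fits. Its frequentist theory centres on weights that asymptotically match the best infeasible combination. Examples are Mallows model averaging (Hansen, 2007) and jackknife model averaging (Hansen and Racine, 2012).

To protect against outliers, Wang et al. (2024) averaged generalized M (GM) estimators by a Mallows-type criterion. You, Wang and Zou (2025), henceforth YWZ, proposed RJMA, which uses a convex GM-type cross-validation criterion. They prove asymptotic optimality and report a bounded influence function. An influence function is a derivative at one distribution (Hampel, 1974), so its bound may depend on that distribution. For a single GM-estimator the bound is uniform once the design and the curvature of the loss are controlled. We ask whether optimal weights can preserve this uniformity.

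The closest work concerns algorithmic stability. Zhu and Zou (2023) prove stability and consistency of ridge-penalized model averaging. They measure stability by expected loss differences and assume that the Gram matrix of the candidate fits is nondegenerate. Bousquet and Elisseeff (2002) show that an entropy penalty stabilizes mixtures of fixed predictors. Chakraborty, Luo and Barber (2026) develop minimax theory under stability constraints for means and nonparametric regression, and we follow their formulation. Iverson et al. (2026) bound the empirical sensitivity of Gaussian mean estimators from below. These papers do not determine what stability costs when weights are chosen for estimated candidates.

We determine this cost in the setting described in the abstract. Uniform asymptotic optimality is attainable exactly when the permitted sensitivity $\gamma$ satisfies $\gamma^2/\log M\to\infty$. The best rate for the population risk requires $\gamma$ of order at least $(n\log M)^{1/4}$, and this order suffices. The same trade-off holds between risk and sampling variance. Our statements concern uniform bounds, and they do not contradict boundedness of the influence function at a fixed distribution.

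Section 2 gives the framework, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2. Model framework and the sensitivity of a weight choice

Let $y_i=\mu_i+\varepsilon_i$, $i=1,\ldots,n$, be independent, with nonrandom covariates. Candidate $m$ uses $\boldsymbol x_{i(m)}\in\mathbb R^{k_m}$, and $\breve{\boldsymbol x}_i\in\mathbb R^p$ collects the covariates of all $M$ candidates. The GM-estimator $\widehat\Theta_{(m)}$ minimizes
$$Q_m(\Theta)=\frac1n\sum_{i=1}^n h(\boldsymbol x_{i(m)})\rho(y_i-\boldsymbol x_{i(m)}^T\Theta)$$
over $\|\Theta\|\le R$. Its leave-one-out version is $\widehat\Theta^{[-i]}_{(m)}$, and $\Theta^*_{(m)}$ minimizes $\mathrm EQ_m$ over the same ball. For $\boldsymbol w$ in the unit simplex $\mathcal W$, put
$$\widehat\mu_i(\boldsymbol w)=\sum_m w_m\boldsymbol x_{i(m)}^T\widehat\Theta_{(m)},\qquad \mu_i^*(\boldsymbol w)=\sum_m w_m\boldsymbol x_{i(m)}^T\Theta^*_{(m)}.$$

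The criterion of YWZ is
$$\mathrm{RCV}_n(\boldsymbol w)=\sum_{i=1}^n h(\breve{\boldsymbol x}_i)\rho\Big(y_i-\sum_m w_m\boldsymbol x_{i(m)}^T\widehat\Theta^{[-i]}_{(m)}\Big).$$
For $\lambda\ge0$, let $\mathrm{RJMA}_\lambda$ use a minimizer over $\mathcal W$ of the convex function
$$n^{-1}\mathrm{RCV}_n(\boldsymbol w)+\lambda\sum_m w_m\log w_m.\tag{2.1}$$
The case $\lambda=0$ is RJMA.

A *weight rule* is any measurable map $\widehat{\boldsymbol w}$ from samples to $\mathcal W$. We assess it by the two risks of YWZ,
$$\overline{\mathrm{FPE}}_n(\boldsymbol w)=\frac1n\sum_i h(\breve{\boldsymbol x}_i)\,\mathrm E\rho\{y_i-\mu_i^*(\boldsymbol w)\},$$
$$\mathrm{FPE}_n(\boldsymbol w)=\sum_i h(\breve{\boldsymbol x}_i)\,\mathrm E[\rho\{\widetilde y_i-\widehat\mu_i(\boldsymbol w)\}\mid \boldsymbol y],$$
where $\widetilde y_i$ is an independent copy of $y_i$. If the errors have no mean, we subtract the loss of the zero prediction inside each expectation. Evaluating these functions at $\widehat{\boldsymbol w}$ gives the regrets
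$$\mathrm{Reg}=\mathrm E\,\overline{\mathrm{FPE}}_n(\widehat{\boldsymbol w})-\min_{\mathcal W}\overline{\mathrm{FPE}}_n,\qquad \mathrm{Reg}'=\frac1n\mathrm E\Big\{\mathrm{FPE}_n(\widehat{\boldsymbol w})-\min_{\mathcal W}\mathrm{FPE}_n\Big\}.$$

Write $\|\boldsymbol z\|_n^2=n^{-1}\sum_i z_i^2$, with inner product $\langle\cdot,\cdot\rangle_n$, and $\widehat{\boldsymbol\mu}=\widehat{\boldsymbol\mu}(\widehat{\boldsymbol w})$. Replace at most $q$ observations by arbitrary responses and covariates, and recompute the candidates and the weights. Let $\widehat{\boldsymbol\mu}'$ be the resulting predictions at the original covariates. Define
$$\delta_q=\sup\|\widehat{\boldsymbol\mu}'-\widehat{\boldsymbol\mu}\|_n,\qquad \Gamma=n(\mathrm E\delta_1^2)^{1/2},\qquad V=\mathrm E\|\widehat{\boldsymbol\mu}-\mathrm E\widehat{\boldsymbol\mu}\|_n^2,$$
using outer expectation if necessary. Thus $\Gamma$ is a finite-sample gross-error sensitivity, and $V$ is the variance on clean data.

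The Efron–Stein inequality states that $\mathrm{Var}f\le\frac12\sum_i\mathrm E(f-f^{(i)})^2$, where $f^{(i)}$ is computed with the $i$th observation resampled (Boucheron et al., 2013). Applied to each coordinate of $\widehat{\boldsymbol\mu}$, it gives
$$V\le\Gamma^2/(2n).\tag{2.2}$$
Iverson et al. (2026) also pass from variance to sensitivity in this way.

## 3. Theoretical results

### 3.1 Sensitivity and regret of penalized RJMA

Fix positive constants $R,B,r,\bar k$ and $\kappa\le1$.

**Assumption 1.** The loss $\rho$ is convex, and $\psi=\rho'$ is bounded and Lipschitz. Moreover, $\psi(u)-\psi(v)\ge\kappa(u-v)$ for $-3r\le v\le u\le3r$.

**Assumption 2.** The function $h$ takes values in $[0,1]$. For all covariate values and all $m$, both $h(\boldsymbol x_{(m)})\|\boldsymbol x_{(m)}\|$ and $h(\breve{\boldsymbol x})\|\boldsymbol x_{(m)}\|$ are at most $B$.

**Assumption 3.** On the clean design, $k_m\le\bar k$, $\|\boldsymbol x_{i(m)}\|\le B$, $\min\{h(\boldsymbol x_{i(m)}),h(\breve{\boldsymbol x}_i)\}\ge\kappa$ and $\lambda_{\min}(n^{-1}\sum_i\boldsymbol x_{i(m)}\boldsymbol x_{i(m)}^T)\ge\kappa$.

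**Assumption 4.** $\mathrm P(|y_i-t|\le r)\ge\kappa$ for all $i$ and all $|t|\le\bar k^{1/2}RB$.

**Assumption 5.** $M\ge3$ and $\log M\le n^{1/4}$.

Assumption 1 admits Huber's function but excludes the absolute loss. Assumption 2 is the usual GM condition. Bounded dimension in Assumption 3 is also implicit in Assumptions 4–6 of YWZ, which give $\bar k=O(\bar k^{1/2})$ on taking a trace. Assumption 4 supplies curvature and allows heteroscedastic and Cauchy errors. We impose no condition on the Gram matrix of the candidate fits.

Throughout, $c$, $C$ and $n_0$ denote positive constants that depend only on the constants in the assumptions. They may change between occurrences.

**Theorem 1.** *Let Assumptions 1–5 hold and $n\ge n_0$. Put $\tau_n=C\log M\log^2n/n$ with $C$ large enough. With probability at least $1-n^{-2}$, for all $1\le q\le n$, $\mathrm{RJMA}_\lambda$ satisfies*
$$\delta_q\le C(q/n+\tau_n)^{1/2}\quad\text{if }\lambda\ge0,\tag{3.1}$$
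$$\delta_q\le C(1+\lambda^{-1/2})\,q/n\quad\text{if }\lambda\ge\tau_n.\tag{3.2}$$
*For every $\lambda\ge0$,*
$$\max(\mathrm{Reg},\mathrm{Reg}')\le\lambda\log M+C(\log M/n)^{1/2}.\tag{3.3}$$

*Proof.* See Section S2. □

On the same event each candidate moves by at most $Cq/n$, by Lemma 2 below. The larger bound (3.1) therefore comes from choosing the weights. Strong convexity of the entropy alone, as used by Bousquet and Elisseeff (2002), would give $\lambda^{-1}$ in (3.2). The factor $\lambda^{-1/2}$ is needed to match the lower bound.

### 3.2 A least favourable family

Let $\rho$ be Huber's function, equal to $t^2/2$ for $|t|\le c_H$. Put $a=c_H/100$, $R=6a$ and $h(\boldsymbol x)=\min(1,1/\|\boldsymbol x\|_\infty)$. Let $d=\lfloor\log_2(M-1)\rfloor$. In all statements that involve the family below, $n$ is a multiple of $16d$.

Divide the rows into $d$ equal groups. Each group consists of blocks of 16 rows, in which $(\omega_1,\ldots,\omega_4)$ runs through $\{\pm1\}^4$. Let $j$ be the group of a row, and let $I_\pm$ indicate $\omega_1=\pm1$. For each $\sigma\in\{\pm1\}^d$, one candidate has the covariates
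$$1,\qquad u_\sigma=\omega_2(I_++\sigma_jI_-),\qquad v_\sigma=\omega_3(I_++\sigma_jI_-).$$
Each of the other $M-2^d\ge1$ candidates has the covariates
$$f=\omega_3I_++\omega_4I_-,\qquad\omega_2\omega_3,\qquad\omega_2\omega_4.$$

For $0<\eta\le1/384$ and $\alpha\in[-\eta,\eta]^d$, put $\ell=(\eta/128)^{1/2}$ and
$$y=a(1+2\omega_4I_-+2\ell\omega_2I_++\xi).\tag{3.4}$$
Here the variables $\xi$ are independent across rows, with density $(1+6\alpha_j\omega_3I_-\xi)/2$ on $[-1,1]$. In particular $\mathrm E\xi=2\alpha_j\omega_3I_-$. We call this family $\mathcal G$.

Every candidate has three orthogonal covariates with values $\pm1$, and $|y_i|\le4a$. Hence Assumptions 1–4 hold with $\bar k=3$, $B=\sqrt3$, $r=c_H/3$ and $\kappa=1$. By Lemma 3 below, the constraint $\|\Theta\|\le R$ is inactive.

When $M=3$, the normalized Gram matrix of all eight covariates has eigenvalues $1$ and $1\pm2^{-1/2}$, and its leverages are $7/n$ and $9/n$. The hat-matrix weights in the numerical work of YWZ also equal one on this design.

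**Theorem 2.** *Let $M=3$ and $1\le q\le n/3072$. There is a sample in the support of a member of $\mathcal G$ on which RJMA has $\delta_q\ge c(q/n)^{1/2}$. It suffices to alter responses by bounded amounts.*

*Proof.* See Section S3. □

Thus (3.1) is sharp apart from the term $\tau_n$. The mechanism is geometric. Two candidate fits lie at a distance of order $\ell$, so the risk has curvature of order $\ell^2$ along the edge joining them. The third candidate leaves a residual correlated with $v_\sigma$, so the slope along that edge has order $\alpha$. A change of order $\ell^2$ in $\alpha$ then moves the best average by order $\ell$.

### 3.3 The trade-off between optimality and influence

The next result shows that a different criterion cannot remove this effect.

**Theorem 3.** *Let $M\ge3$. For any weight rule, with $V^*=\sup_{\mathcal G}V$,*
$$\sup_{\mathcal G}\mathrm{Reg}\ge c\left\{\frac{\log M}{\log M+nV^*}+\Big(\frac{\log M}{n}\Big)^{1/2}\right\}.$$
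*The same bound holds with $nV^*$ replaced by $\sup_{\mathcal G}\Gamma^2$.*

*Proof.* See Section S4. □

Let $\mathcal P$ be any class of problems with $M$ candidates that contains $\mathcal G$ and satisfies Assumptions 1–5 with common constants.

**Theorem 4.** *For $n\ge n_0$ and $\gamma\ge C$,*
$$\inf_{\widehat{\boldsymbol w}:\ \sup_{\mathcal P}\Gamma\le\gamma}\ \sup_{\mathcal P}\mathrm{Reg}\ \asymp\ \min\left\{1,\ \frac{\log M}{\gamma^2}+\Big(\frac{\log M}n\Big)^{1/2}\right\}.$$
*The rate is attained by $\mathrm{RJMA}_\lambda$ with $\lambda=\max\{C\gamma^{-2},(n\log M)^{-1/2}\}$. It is unchanged if the constraint is weakened to $\sup_{\mathcal P}V\le\gamma^2/n$. If $\gamma\le c(n\log M)^{1/4}$, these statements also hold for $\mathrm{Reg}'$.*

**Corollary 1.**

1. *Let $\gamma_n\ge C$. Rules with $\sup_{\mathcal P}\Gamma\le\gamma_n$ and $\sup_{\mathcal P}\mathrm{Reg}'\to0$ exist if and only if $\gamma_n^2/\log M\to\infty$.*
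2. *Under Assumption 5 and for $n\ge n_0$, RJMA has $\sup_{\mathcal G}V\ge c(\log M/n)^{1/2}$ and $\sup_{\mathcal G}\Gamma\ge c(n\log M)^{1/4}$.*
3. *Let $M=3$, and suppose that a sequence of rules has $\sup_n\sup_{\mathcal G}\Gamma<\infty$. Then for some $(\eta,\alpha)$ not depending on $n$, the ratio $\mathrm{FPE}_n(\widehat{\boldsymbol w})/\min_{\mathcal W}\mathrm{FPE}_n$ does not tend to one in probability.*

*Proof.* See Section S5 for both results. □

By part 3, uniformly bounded sensitivity rules out the optimality property in Theorem 1 of YWZ, even at a fixed data generating process. Estimation of the candidates is essential to our example. For three fixed predictors under squared loss, the averaged fit is a projection onto a fixed convex set. It is then nonexpansive in $\boldsymbol y$ and has regret $O(1/n)$; compare Tsybakov (2003).

**Remark 1.** Non-nesting is needed. If one candidate contains all the covariates, giving it weight one yields $\mathrm{Reg}=0$ and, under our assumptions, $\Gamma\le C$.

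## 4. Concluding remarks

Uniformly bounded influence does not pass from the candidates to an optimally weighted average. Under our assumptions, a worst-case regret $\Delta$ that is small but above the minimax rate requires sensitivity of order $(\log M/\Delta)^{1/2}$. The penalized criterion (2.1) achieves this and keeps the convexity of RJMA.

Our upper bounds do not cover the absolute loss or sample-dependent functions $h$. We have not determined the rate for $\mathrm{Reg}'$ when $\gamma$ is of larger order than $(n\log M)^{1/4}$. The results describe the worst case, and how often nearly tied candidates cause such amplification in practice is an empirical question.

## Supplementary Material

### S1. Two lemmas

Put $A=\bar k^{1/2}R$ and $\mathcal B=\{b\in\mathbb R^p:\|b\|_1\le A\}$. After padding with zeros, every candidate parameter and every average of such parameters lies in $\mathcal B$. Note that $p\le\bar kM$ and $\|\breve{\boldsymbol x}_i\|_\infty\le B$. Let $X$ have rows $\breve{\boldsymbol x}_i^T$, and define
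$$g_i(b,b')=\{\psi(y_i-\breve{\boldsymbol x}_i^Tb')-\psi(y_i-\breve{\boldsymbol x}_i^Tb)\}\,\breve{\boldsymbol x}_i^T(b-b')\ge0.$$

**Lemma 1.** *Under Assumptions 1–5, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which, for all $b,b'\in\mathcal B$,*
$$\frac1n\sum_i g_i(b,b')\ge c\|X(b-b')\|_n^2-t_n\|b-b'\|_1^2,\qquad t_n=\frac{C\log M\log^2n}{n}.$$

*Proof.* We apply Maurey's sampling argument (Pisier, 1981) at several scales, as is customary for restricted eigenvalue bounds.

For $\theta>0$, let $\mathcal N(\theta)$ consist of all averages of $\lceil2B^2\theta^{-2}\log(4n)\rceil$ vectors from $\{0,\pm e_1,\ldots,\pm e_p\}$. Any $v$ with $\|v\|_1\le1$ is the mean of a distribution on these vectors. Sampling from it and using Hoeffding's inequality gives some $\tilde v\in\mathcal N(\theta)$ with $\max_i|\breve{\boldsymbol x}_i^T(v-\tilde v)|\le\theta$. Also,
$$\log|\mathcal N(\theta)|\le C(1+\theta^{-2})\log n\log M.$$

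Let $\theta_k=2^{-k}B$ for $1\le k\le K=\lceil\log_2n\rceil$. Fix $\tilde b\in A\mathcal N(r/A)$ and $\tilde v\in\mathcal N(\theta_k)$, and set
$$T=\{i:|\breve{\boldsymbol x}_i^T\tilde v|\ge2\theta_k\},\qquad Z=\#\{i\in T:|y_i-\breve{\boldsymbol x}_i^T\tilde b|\le r\}.$$
Assumption 4 gives $\mathrm Ee^{-Z}\le e^{-\kappa|T|/2}$, so $\mathrm P(Z\le\kappa|T|/2-u)\le e^{-u}$. Take $u_k=C\theta_k^{-2}\log n\log M$ with $C$ large. By a union bound, $Z\ge\kappa|T|/2-u_k$ holds for all $k,\tilde b,\tilde v$ with probability at least $1-n^{-2}$. This is the event $\mathcal E$.

Now take $b\ne b'$ in $\mathcal B$, and put
$$v=\frac{b-b'}{\|b-b'\|_1},\qquad z_i=\breve{\boldsymbol x}_i^Tv,\qquad J=\{i:|y_i-\breve{\boldsymbol x}_i^Tb|\le2r\}.$$
Approximating $b$ and $v$ by points of the nets gives, on $\mathcal E$,
$$\#\{i\in J:|z_i|\ge\theta_k\}\ge\frac\kappa2\#\{i:|z_i|\ge3\theta_k\}-u_k.$$
For $|z|\le B$ we have
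$$\sum_k\theta_k^2\,1\{|z|\ge\theta_k\}\le\frac43z^2,\qquad\sum_k\theta_k^2\,1\{|z|\ge3\theta_k\}\ge\frac{z^2-9\theta_K^2}{36}.$$
Multiplying the counting inequality by $\theta_k^2$ and summing over $k$ therefore yields
$$\sum_{i\in J}z_i^2\ge c\sum_i z_i^2-C\log M\log^2n.$$
Finally, let $\Delta_i=\breve{\boldsymbol x}_i^T(b-b')$, so that $|\Delta_i|\le2AB$. For $i\in J$, Assumption 1 gives $g_i\ge\kappa\min(\Delta_i^2,r|\Delta_i|)\ge c\Delta_i^2$. The lemma follows. □

**Lemma 2.** *Let Assumptions 1–5 hold, $n\ge n_0$ and $q\ge1$. On $\mathcal E$, any fit of model $m$ obtained after replacing at most $q$ observations and deleting at most one is within $Cq/n$ of $\widehat\Theta_{(m)}$. Moreover,*
$$\mathrm E\max_m\|\widehat\Theta_{(m)}-\Theta^*_{(m)}\|\le C(\log M/n)^{1/2}.$$

*Proof.* Since $g_i\ge0$ and $t_n\to0$, Lemma 1 and Assumption 3 give, on $\mathcal E$,
$$\{\nabla Q_m(\Theta)-\nabla Q_m(\Theta')\}^T(\Theta-\Theta')\ge\kappa(c\kappa-\bar kt_n)\|\Theta-\Theta'\|^2\ge c\|\Theta-\Theta'\|^2$$
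throughout the parameter ball. Let $\Theta'$ minimize another differentiable convex function $Q'$ over the ball. Adding the two first-order conditions gives
$$c\|\widehat\Theta_{(m)}-\Theta'\|\le\|\nabla Q'(\Theta')-\nabla Q_m(\Theta')\|.$$
For the altered objective, the right side is at most $Cq/n$ by Assumptions 1 and 2.

For $Q'=\mathrm EQ_m$ and $\Theta'=\Theta^*_{(m)}$, each coordinate of the gradient difference is an average of independent, centred, bounded variables. There are at most $\bar kM$ such coordinates, so Hoeffding's maximal inequality gives the stated rate. The complement of $\mathcal E$ contributes at most $2Rn^{-2}$. □

### S2. Proof of Theorem 1

Let $\widehat b(\boldsymbol w)\in\mathcal B$ be the averaged coefficient vector on the clean sample, and put
$$L(\boldsymbol w)=\frac1n\sum_i h(\breve{\boldsymbol x}_i)\rho\{y_i-\breve{\boldsymbol x}_i^T\widehat b(\boldsymbol w)\}.$$
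Let $G$ and $G'$ denote $n^{-1}\mathrm{RCV}_n$ on the clean and altered samples. On $\mathcal E$,
$$\sup_{\mathcal W}\|\nabla G-\nabla L\|_\infty+\sup_{\mathcal W}\|\nabla G'-\nabla L\|_\infty\le\zeta:=Cq/n.\tag{S.1}$$
Indeed, by Assumption 2 each replaced observation contributes at most $C/n$ to a partial derivative. At each other observation, Lemma 2 shows that all leave-one-out predictions are within $Cq/n$ of the clean full-sample predictions. Since $\psi$ is bounded and Lipschitz, (S.1) follows.

Let $\boldsymbol w$ and $\boldsymbol w'$ minimize (2.1) on the two samples. Put
$$u=\|\boldsymbol w-\boldsymbol w'\|_1\le2,\qquad D=\|X\{\widehat b(\boldsymbol w)-\widehat b(\boldsymbol w')\}\|_n.$$
If $\lambda>0$, both minimizers have positive coordinates, and Pinsker's inequality gives $\sum_m(w_m-w_m')\log(w_m/w_m')\ge u^2$. For every $\lambda\ge0$, the first-order conditions and (S.1) therefore imply
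$$\{\nabla L(\boldsymbol w)-\nabla L(\boldsymbol w')\}^T(\boldsymbol w-\boldsymbol w')+\lambda u^2\le\zeta u.$$
We have $\|\widehat b(\boldsymbol w)-\widehat b(\boldsymbol w')\|_1\le Au$. With $\tau_n=2A^2t_n$, Lemma 1 gives
$$cD^2\le\zeta u+(\tau_n/2-\lambda)u^2.$$
The right side is always at most $2\zeta+2\tau_n$. If $\lambda\ge\tau_n$, it is at most $\zeta u-\lambda u^2/2\le\zeta^2/(2\lambda)$. By Lemma 2, $\|\widehat{\boldsymbol\mu}'-\widehat{\boldsymbol\mu}\|_n\le D+Cq/n$. This proves (3.1) and (3.2).

For (3.3), subtract the loss of the zero prediction from all criteria and risks. Put
$$H(b)=\frac1n\sum_ih(\breve{\boldsymbol x}_i)\{\rho(y_i-\breve{\boldsymbol x}_i^Tb)-\rho(y_i)\}.$$
Each summand is a Lipschitz function of $\breve{\boldsymbol x}_i^Tb$ that vanishes at zero. With independent random signs $\epsilon_i$, symmetrization and the contraction inequality (Boucheron et al., 2013, Chapter 11) give
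$$\mathrm E\sup_{\mathcal B}|H-\mathrm EH|\le CA\,\mathrm E\Big\|\frac1n\sum_i\epsilon_i\breve{\boldsymbol x}_i\Big\|_\infty\le C\Big(\frac{\log M}{n}\Big)^{1/2}.$$
This bounds $\mathrm E\sup_{\mathcal W}|L-n^{-1}\mathrm{FPE}_n|$. Next, $\sup_{\mathcal W}|G-L|$ is at most $C/n$ on $\mathcal E$, by Lemma 2, and is always at most $C$. The second part of Lemma 2 gives
$$\mathrm E\sup_{\mathcal W}|n^{-1}\mathrm{FPE}_n-\overline{\mathrm{FPE}}_n|\le C(\log M/n)^{1/2}.\tag{S.2}$$
Thus $G$ approximates both risks uniformly, with expected error at most $C(\log M/n)^{1/2}$. The penalty in (2.1) varies by at most $\lambda\log M$ over $\mathcal W$, and (3.3) follows. □

### S3. The geometry of $\mathcal G$ and proof of Theorem 2

For $d$-vectors write $[\alpha,s]=d^{-1}\sum_j\alpha_js_j$ and $|\alpha|=d^{-1}\sum_j|\alpha_j|$. For $\boldsymbol w\in\mathcal W$, define
$$t=\sum_\sigma w_\sigma,\qquad s=\sum_\sigma w_\sigma\sigma\in[-t,t]^d,\qquad F(\boldsymbol w)=a^{-2}\|\boldsymbol\mu-\boldsymbol\mu^*(\boldsymbol w)\|_n^2,$$
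where $\boldsymbol\mu=\mathrm E\boldsymbol y$.

**Lemma 3.** *On any sample with $\max_i|y_i|\le4a$, the full and leave-one-out fits are least squares fits, and*
$$\mathrm{RCV}_n(\boldsymbol w)=\frac{n\|\boldsymbol y-\widehat{\boldsymbol\mu}(\boldsymbol w)\|_n^2}{2(1-3/n)^2}.\tag{S.3}$$
*In $\mathcal G$, the risk $\overline{\mathrm{FPE}}_n$ equals $a^2F/2$ plus a constant, and*
$$F(\boldsymbol w)-\min_{\mathcal W}F\ge\frac{|\alpha|}4+\frac{[\alpha,s]}2-\frac\eta{32}.\tag{S.4}$$

*Proof.* Each candidate has orthonormal covariates and all its leverages equal $3/n$. Its least squares coefficient has norm at most $4a$, and its residuals are at most $11a$ in absolute value. Deleting one row moves the coefficient by at most $11\sqrt3a/(n-3)<2a$, so all these coefficients lie inside the parameter ball.

Every residual that can arise from that ball is smaller than $c_H$ in absolute value, so the loss is quadratic there. The leave-one-out residuals are the ordinary residuals divided by $1-3/n$. This gives (S.3) and the formula for the risk.

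The pseudo-true fit of candidate $\sigma$ is $a(1+\ell u_\sigma+[\alpha,\sigma]v_\sigma)$. That of each remaining candidate is $af$. Put $b_j=\sum_\sigma w_\sigma[\alpha,\sigma]\sigma_j$, so that $|b_j|\le\eta$. The vector $\{\boldsymbol\mu-\boldsymbol\mu^*(\boldsymbol w)\}/a$ has the following orthogonal decomposition.

| Direction | Squared norm | Coefficient |
|---|---|---|
| $1$ | $1$ | $1-t$ |
| $\omega_4I_-$ | $1/2$ | $1+t$ |
| $\omega_3I_+$ | $1/2$ | $-(1-t)-[\alpha,s]$ |
| $\omega_3I_-$ on group $j$ | $1/(2d)$ | $2\alpha_j-b_j$ |
| $\omega_2I_+$ | $1/2$ | $\ell(2-t)$ |
| $\omega_2I_-$ on group $j$ | $1/(2d)$ | $-\ell s_j$ |

Summing the squares gives
$$F(\boldsymbol w)=\tfrac32+2(t-\tfrac12)^2+(1-t)[\alpha,s]+e(\boldsymbol w),\qquad0\le e(\boldsymbol w)\le5\eta^2+2\ell^2.$$

Give weight $1/2$ to a candidate containing $f$, and weight $1/2$ to a $\sigma$ with $\sigma_j\alpha_j=-|\alpha_j|$ for all $j$. This shows that
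$$\min F\le\tfrac32-|\alpha|/4+5\eta^2+2\ell^2.$$
On the other hand, $|[\alpha,s]|\le\eta$ and $2x^2-\eta|x|\ge-\eta^2/8$, so every $\boldsymbol w$ has
$$F(\boldsymbol w)\ge\tfrac32+[\alpha,s]/2-\eta^2/8.$$
Since $6\eta^2+2\ell^2\le\eta/32$, (S.4) follows. □

*Proof of Theorem 2.* Here $d=1$. Take $\eta=8q/n\le1/384$ and construct two samples $\boldsymbol y^\pm$ from (3.4). On the rows with $I_-=1$ in the first $q$ blocks, set $\xi=\pm\omega_3$. On all other rows, set $\xi=\omega_2\omega_3\omega_4$.

Then $\boldsymbol y^\pm$ is the mean vector for $\alpha=\pm\eta$ plus a vector orthogonal to every covariate. By (S.3), the RJMA weights for $\boldsymbol y^\pm$ minimize the corresponding function $F$. Inequality (S.4) forces $s\le-7/16$ for $\boldsymbol y^+$ and $s\ge7/16$ for $\boldsymbol y^-$.

The coefficient of $\omega_2I_-$ in the averaged fit is $a\ell s$. The two fits are therefore at distance at least $7a\ell/(8\sqrt2)\ge c(q/n)^{1/2}$. The samples differ in $8q$ responses, so we can pass from one to the other in eight steps of $q$ replacements, keeping $|\xi|\le1$. Some step moves the fit by at least one eighth of this distance. □

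### S4. Proof of Theorem 3

Fix $\eta$, let $\widehat s=s(\widehat{\boldsymbol w})$, and put
$$\phi_j(\alpha)=\mathrm E_\alpha\widehat s_j,\qquad \nu=\sup_{\alpha\in[-\eta,\eta]^d}\frac1d\sum_j\mathrm{Var}_\alpha\widehat s_j.$$

*Step 1: small variance forces regret.* The parameter $\alpha_j$ affects $n/(2d)$ rows. Each has Fisher information at most $12/(1-6\eta)\le14$. The Cauchy–Schwarz inequality gives
$$|\partial_j\phi_j|^2\le(7n/d)\,\mathrm{Var}_\alpha\widehat s_j.$$
Draw $\alpha$ uniformly from $[-\eta,\eta]^d$. Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives
$$\mathrm E(\alpha_j\phi_j)=\tfrac12\mathrm E\{(\eta^2-\alpha_j^2)\partial_j\phi_j\}.$$
Hence $\mathrm E[\alpha,\widehat s]\ge-\frac12\eta^2(7n\nu/d)^{1/2}$. This is at least $-\eta/16$ whenever
$$448\,\eta^2n\nu\le d.\tag{S.5}$$
Since $\mathrm E|\alpha|=\eta/2$, (S.4) shows that under (S.5) the average of $\mathrm{Reg}$ over $\alpha$ is at least
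$$\frac{a^2}2\Big(\frac\eta8-\frac\eta{32}-\frac\eta{32}\Big)=\frac{a^2\eta}{32}.\tag{S.6}$$

*Step 2: the unconstrained term.* We always have $\nu\le1$. Thus (S.5) holds for $\eta=\min[1/384,\{d/(448n)\}^{1/2}]$. As $d\le n$, this gives $\sup_{\mathcal G}\mathrm{Reg}\ge c(d/n)^{1/2}$.

*Step 3: the variance term.* Let $a\widehat\ell_\sigma=\langle\boldsymbol y,u_\sigma\rangle_n$ be the estimated coefficient of $u_\sigma$. Then
$$\widehat\ell_\sigma-\ell=Z_0+\sum_{j=1}^d\sigma_jZ_j.$$
Here $Z_0$ is the inner product of $(\boldsymbol y-\boldsymbol\mu)/a$ with $\omega_2I_+$, and $Z_j$ is its inner product with $\omega_2I_-$ restricted to group $j$. Since $\sum_{j=0}^d\mathrm EZ_j^2\le1/n$,
$$\mathrm E\max_\sigma(\widehat\ell_\sigma-\ell)^2\le(d+1)/n\le2d/n.$$

The coefficient of $\widehat{\boldsymbol\mu}$ on $\omega_2I_-$ in group $j$ is $aS_j$, where $S_j=\sum_\sigma\widehat w_\sigma\widehat\ell_\sigma\sigma_j$. Bessel's inequality gives $a^2\sum_j\mathrm{Var}(S_j)/(2d)\le V^*$. Also $|S_j-\ell\widehat s_j|\le\max_\sigma|\widehat\ell_\sigma-\ell|$. Consequently,
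$$\ell^2\nu\le4V^*/a^2+4d/n.$$
Since $\ell^2=\eta/128$, condition (S.5) holds for every
$$0<\eta\le\frac{d}{448\cdot512\,(d+nV^*/a^2)}.\tag{S.7}$$
Taking the largest such $\eta$ in (S.6) gives $\sup_{\mathcal G}\mathrm{Reg}\ge cd/(d+nV^*)$.

Combining Steps 2 and 3 with $d\asymp\log M$ proves the first assertion. The second follows from (2.2). □

### S5. Proofs of Theorem 4 and Corollary 1

*Theorem 4.* We always have $\delta_1\le2BR$, and $\mathrm P(\mathcal E^c)\le n^{-2}$. Hence (3.2) gives a constant $C_1$ such that $\Gamma^2\le C_1(1+1/\lambda)$ for $\lambda\ge\tau_n$.

Let $\gamma^2\ge2C_1$ and $\lambda=\max\{2C_1\gamma^{-2},(n\log M)^{-1/2}\}$. Assumption 5 ensures that $\lambda\ge\tau_n$ for $n\ge n_0$. Then $\Gamma\le\gamma$, and $V\le\gamma^2/n$ by (2.2). Both regrets are bounded by a constant, so (3.3) gives the upper bounds.

Theorem 3 and (2.2) give the lower bound for $\mathrm{Reg}$ under either constraint. By (S.2), the same rules satisfy
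$$\sup_{\mathcal G}\mathrm{Reg}'\ge c\min(1,\gamma^{-2}\log M)-C(\log M/n)^{1/2}.\tag{S.8}$$
If $\gamma$ is at most a small constant times $(n\log M)^{1/4}$ and $n\ge n_0$, the second term is at most half of the first. This proves the assertion for $\mathrm{Reg}'$. □

*Corollary 1.* In part 1, sufficiency follows from the choice of $\lambda$ above and (3.3). Necessity follows from (S.8).

For part 2, combine (3.3) at $\lambda=0$ with Theorem 3 to obtain
$$\log M+nV^*\ge c(n\log M)^{1/2}.$$
The term $\log M$ is negligible by Assumption 5. The bound for $\Gamma$ then follows from (2.2).

For part 3, $nV^*$ is bounded by (2.2), so a single $\eta$ satisfies (S.7) for all $n$. The regrets are bounded, so (S.6) and the reverse Fatou lemma give a fixed $\alpha$ with $\limsup_n\mathrm{Reg}>0$. By (S.2), also $\limsup_n\mathrm{Reg}'>0$. In $\mathcal G$, the quantity $n^{-1}\mathrm{FPE}_n$ is positive and uniformly bounded. Convergence of the ratio to one in probability would therefore imply $\mathrm{Reg}'\to0$, a contradiction. □
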